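# Core Allocations for Economic Lot-Sizing Games with Concave Costs in Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the economic lot-sizing (ELS) game, retailers with deterministic demand pool their orders and inventory. Chen and Zhang found a core allocation by linear programming when ordering costs are concave and holding and backlogging costs are linear. They asked whether linearity can be dropped, and proposed adding pricing decisions.

We allow all three costs to be arbitrary nondecreasing concave functions, common to the retailers. For $n$ retailers and $T$ periods, we compute a core allocation with $O(T^2+nT)$ arithmetic operations and cost evaluations. If each retailer also chooses its sales in each period from a finite menu, the bound is $O(T^2m+m\log m)$, where $m$ is the total size of the menus. The allocation comes from one price per period, given by an explicit backward recursion.

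The concavity assumption is sharp: any single nondecreasing non-concave cost function can make the core empty. For fixed demands we also obtain payments, unrestricted in sign, that are stable at the start of every period. Finally, even with stationary setup and linear holding costs, a population monotonic allocation scheme need not exist, and testing core membership is strongly coNP-complete.

## 1 Introduction

In the economic lot-sizing model, a firm meets known demand over $T$ periods and pays for ordering, holding inventory and backlogging. When these costs have economies of scale, retailers of the same product save money by planning jointly. They must then divide the total cost so that no group prefers to plan alone. Such a division is a core allocation of the ELS game.

Van den Heuvel et al. [16] proved that the core is non-empty for setup costs without backlogging. Chen and Zhang [4, Theorem 2] allowed concave ordering costs and backlogging, and computed a core allocation by solving a linear program. Their proof uses the linearity of the holding and backlogging costs, since it bounds the difference of consecutive dual prices by the unit rates of these costs. Later, Gopaladesikan et al. [9] gave a combinatorial polynomial algorithm, also for linear holding costs. Toriello and Uhan [15] obtained allocations that remain stable over time under concave ordering costs.

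We strengthen the theorem of [4] in three respects. Throughout, the cost functions are common to all retailers.

- **Costs.** Ordering, holding and backlogging costs may all be nondecreasing concave functions, accessed only through their values. Theorem 4 shows that no further nondecreasing function can be admitted in any of the three roles.
- **Running time.** For fixed demands, an explicit recursion gives the allocation in $O(T^2+nT)$ operations (Theorem 2). Every core allocation reveals the optimal total cost, and our bound matches that of Aggarwal and Park [2] for computing this cost alone.
- **Pricing.** Each retailer may choose its sales in each period from its own finite menu, with arbitrary revenues. The algorithm remains polynomial in the size of the menus.

Section 5 extends the result to stability over time. Section 6 answers the questions of [4] on population monotonicity and core membership.

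Our approach is to place a fictitious supplier, who charges only a unit price, in the last period. We raise this price until the best plan that uses the supplier costs as much as the amount to be allocated. The last period is charged at that price, and the procedure repeats on the earlier periods with the remaining amount.

Several ingredients come from earlier work. We write a concave cost as a minimum of affine ones, as in [4, Section 3]. For a single period, charging an equivalent unit price is the constant-returns-equivalent allocation of Mas-Colell [12] and Moulin [13]. The recursion is related in spirit to Kolen's dual algorithm for location on trees [11]. The matrix search in Section 4 is due to [1, 2].

Some other existence results are close to ours. If every cost is a pure fixed charge, a non-empty core follows from the description of arborescence polytopes of series-parallel graphs [8]. Chen [3] treats pricing and quantity discounts in a single-period stochastic model. An ELS game with price-dependent demand is shown to be balanced in [5], so existence under pricing is not new in itself; we know that paper only from its abstract, which reports no algorithm. Guardiola et al. [10] let a coalition use the lowest setup and linear costs of its members. Xu and Yang [17] obtain population monotonicity by recovering only part of the cost.

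## 2 Preliminaries

### 2.1 Cooperative Games

A cost game $(N,F)$ consists of players $N=\{1,\dots,n\}$ and a cost $F(S)$ for each $S\subseteq N$.

**Definition 1.** A vector $l\in\mathbb R^N$ is in the *core* if $\sum_{i\in N}l_i=F(N)$ and $\sum_{i\in S}l_i\le F(S)$ for all $S\subseteq N$.

**Definition 2** (Sprumont [14]). A *population monotonic allocation scheme* gives each coalition $S$ a vector $l^S$ in the core of its subgame, so that $l_i^{S'}\le l_i^S$ whenever $i\in S\subseteq S'$.

### 2.2 The Economic Lot-Sizing Problem

Quantities are integers. A function $\varphi:\mathbb Z_+\to\mathbb R_+$ is *admissible* if $\varphi(0)=0$ and its increments are nonnegative and nonincreasing. An example is the *setup form* $K\delta(y)+py$, where $K,p\ge0$ and $\delta(y)$ is the indicator of $y>0$. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

Period $t$ has an ordering cost $c_t$, a holding cost $h_t$ and a backlogging cost $g_t$. Except in Theorem 4, all of them are admissible. The cost of meeting demand $d\in\mathbb Z_+^T$ is

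$$
\begin{aligned}
C(d)=\min\ &\sum_{t=1}^T\big\{c_t(z_t)+h_t(I_t^+)+g_t(I_t^-)\big\}\\
\text{s.t. }&I_t=I_{t-1}+z_t-d_t,\quad z_t\in\mathbb Z_+,\quad I_0=I_T=0.
\end{aligned}\tag{1}
$$

The model of [4] is the case of linear $h_t$ and $g_t$. If $g_t(y)=c_t(1)y$ for all $t$, backlogging is never needed, so the model without backlogging is included too.

Write $d_{uv}=d_u+\dots+d_v$. A *block* is a triple $(u,k,v)$ with $u\le k\le v$. It meets the demand of periods $u,\dots,v$ by one order in period $k$, at cost

$$
c_k(d_{uv})+\sum_{t=u}^{k-1}g_t(d_{ut})+\sum_{t=k}^{v-1}h_t(d_{t+1,v}).\tag{2}
$$

We use Zangwill's theorem [18]: *$C(d)$ is the minimum total cost of a family of blocks whose intervals partition $\{1,\dots,T\}$.* It holds because a concave flow problem has an optimal extreme flow, whose support is a forest.

### 2.3 The Economic Lot-Sizing Game

In period $t$, retailer $i$ chooses a quantity $q_t^i$ from a finite non-empty menu $Q_t^i\subset\mathbb Z_+$ and earns revenue $R_t^i(q_t^i)$. The revenues are arbitrary real numbers. A menu may represent a list of selling prices, or the option to lose sales at a retailer-specific penalty. The net cost of coalition $S$ is

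$$
F(S)=\min_{q_t^i\in Q_t^i}\Big\{C\Big(\sum_{i\in S}q^i\Big)-\sum_{i\in S}\sum_{t=1}^TR_t^i(q_t^i)\Big\}.
$$

The game has *fixed demands* if $Q_t^i=\{d_t^i\}$ and all revenues are zero. In that case we write $d_t=\sum_{i\in N}d_t^i$.

Let $m=\sum_{i,t}|Q_t^i|$ and $D=\sum_{i,t}\max Q_t^i$. A retailer who could buy at unit price $\pi\ge0$ in period $t$ would have net cost

$$
a_t^i(\pi)=\min_{q\in Q_t^i}\{\pi q-R_t^i(q)\}.
$$

This function is continuous and nondecreasing. Put $a_t^S=\sum_{i\in S}a_t^i$ and $a_t=a_t^N$.

## 3 Existence of a Core Allocation

We first express $F$ through fixed charges and unit prices. We then define one price per period and show that no coalition can do better than to buy at these prices.

For an admissible $\varphi$, let $\mathcal T(\varphi)$ be the set of pairs $(K,p)$ with

$$
p=\varphi(y+1)-\varphi(y),\qquad K=\varphi(y)-py,\qquad y=0,\dots,D.
$$

We call them *tariffs*, with fixed charge $K$ and rate $p$. By admissibility, $K,p\ge0$, the pair $(0,\varphi(1))$ is a tariff, and

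$$
\varphi(y)=\min_{(K,p)\in\mathcal T(\varphi)}(K+py)\qquad(0\le y\le D).\tag{3}
$$

Tariffs serve only in the proofs. The algorithms never list them.

A *route* $\rho$ is a block $(u,k,v)$ together with a tariff for each function in (2). Let $K(\rho)$ be the sum of their fixed charges. The route has prices $p_u,\dots,p_v$, defined as follows:

- $p_k$ is the rate chosen for $c_k$;
- for $u\le t<k$, $p_t$ is $p_{t+1}$ plus the rate chosen for $g_t$;
- for $k\le t<v$, $p_{t+1}$ is $p_t$ plus the rate chosen for $h_t$.

**Lemma 1.** *$F(S)$ is the minimum, over families of routes whose intervals partition $\{1,\dots,T\}$, of*

$$
\sum_\rho\Big\{K(\rho)+\sum_{t\in\rho}a_t^S(p_t)\Big\}.
$$

*Proof.* By (3), the block cost (2) is the minimum of $K(\rho)+\sum_tp_td_t$ over the routes on that block. Substitute this into Zangwill's theorem. For a fixed family of routes, the minimization over the quantities $q_t^i$ separates by retailer and period. ∎

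Let $V_t$ be the value of $F(N)$ when the horizon is cut to periods $1,\dots,t$, with $V_0=0$. Set $M_0\equiv0$ and define, for $\pi\ge0$,

$$
A_t(\pi)=a_t(\pi)+M_{t-1}(\pi),\qquad
M_t(\pi)=\min\Big\{V_t,\ \min_{(K,p)\in\mathcal T(g_t)}[K+A_t(\pi+p)]\Big\}.\tag{4}
$$

These functions are continuous and nondecreasing. Unrolling (4) gives

$$
A_k(\pi)=\min\Big\{V_{u-1}+\sum_{t=u}^{k-1}K_t^g+\sum_{t=u}^ka_t(p_t)\Big\}.\tag{5}
$$

The minimum is over $u\le k$ and tariffs $(K_t^g,p_t-p_{t+1})\in\mathcal T(g_t)$ for $u\le t<k$, with $p_k=\pi$. Thus $A_k(\pi)$ is the least net cost of periods $1,\dots,k$ when the last order goes to a fictitious supplier in period $k$ who charges $\pi$ per unit.

We also record the net cost and the final price of actual plans. Let $\mathcal E_0=\emptyset$, and let $\mathcal E_t$ consist of the pairs

$$
\big(K+A_t(p),\ p\big),\qquad (K,p)\in\mathcal T(c_t),\tag{6}
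$$

and the pairs

$$
\big(E+K+a_t(p+p'),\ p+p'\big),\qquad (E,p)\in\mathcal E_{t-1},\ (K,p')\in\mathcal T(h_{t-1}).\tag{7}
$$

Put $\Lambda=\max_tc_t(1)$.

**Lemma 2.** *For $1\le t\le T$:*

*(a) $V_t=\min\{E:(E,p)\in\mathcal E_t\}$;*

*(b) $A_t(p)\le E$ for every $(E,p)\in\mathcal E_t$;*

*(c) $A_t(0)\le V_t\le A_t(\Lambda)$.*

*Proof.* Apply Lemma 1 to the horizon $t$, and let $(u,k,t)$ be the block of the last route. The earlier routes contribute $V_{u-1}$ at best. By (5), optimizing over $u$ and the backlogging tariffs gives a pair (6) in period $k$. The holding tariffs then add the steps (7). This proves (a).

Part (b) holds for (6) because $K\ge0$. It holds for (7) because $E+K\ge V_{t-1}\ge M_{t-1}(p+p')$.

The first inequality of (c) follows from (a) and (b). The second follows from (a) and the tariff $(0,c_t(1))$ in (6). ∎

We now define the prices. Set $P_T=V_T$ and, for $t=T,\dots,1$,

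$$
b_t=\max\{\pi\in[0,\Lambda]:A_t(\pi)=P_t\},\qquad P_{t-1}=M_{t-1}(b_t).\tag{8}
$$

Here $P_t$ is the amount to be charged to periods $1,\dots,t$.

To see that $b_t$ exists, note that $A_t(0)\le P_t\le V_t$. For $t=T$ this is Lemma 2(c). For $t<T$, Lemma 2(c) and monotonicity show that every term in the definition of $M_t(b_{t+1})$ is at least $A_t(0)$, and one of the terms is $V_t$. Since $V_t\le A_t(\Lambda)$, continuity gives a solution of $A_t(\pi)=P_t$ in $[0,\Lambda]$.

By construction,

$$
P_t=P_{t-1}+a_t(b_t),\qquad P_0=0,\qquad P_t\le V_t.\tag{9}
$$

The next lemma says that the price can rise after period $t$ only if the first $t$ periods pay their full cost.

**Lemma 3.** *If $b_t<b_{t+1}$, then some $(E,p)\in\mathcal E_t$ has $E=P_t$ and $p\le b_t$.*

*Proof.* We have $b_t<\Lambda$. The maximality of $b_t$ and the monotonicity of $A_t$ therefore give $A_t(\pi)>P_t$ for every $\pi>b_t$. In particular, $K+A_t(b_{t+1}+p)>P_t$ for every tariff $(K,p)$ of $g_t$. As $P_t=M_t(b_{t+1})$, it follows that $P_t=V_t$.

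By Lemma 2(a), some $(E,p)\in\mathcal E_t$ has $E=P_t$. By Lemma 2(b), $A_t(p)\le P_t$, and hence $p\le b_t$. ∎

The main step is to show that the savings a route offers against the prices $b$ never exceed its fixed charges.

**Lemma 4.** *Every route $\rho$, with block $(u,k,v)$ and prices $p_t$, satisfies*

$$
\sum_{t=u}^v\big(a_t(b_t)-a_t(p_t)\big)^+\le K(\rho).
$$

*Proof.* Let $e_t=(a_t(b_t)-a_t(p_t))^+$. Denote the fixed charges of the route by $K^c$, $K_t^g$ and $K_t^h$.

**Step 1: periods up to the order.** For $u\le t\le k$, let

$$
X_t=\sum_{s=u}^te_s-\sum_{s=u}^{t-1}K_s^g.
$$

We claim that

$$
X_t\le\big(P_t-A_t(p_t)\big)^+.\tag{10}
$$

The functions $a_t$ and $M_{t-1}$ are nondecreasing, so their changes from $p_t$ to $b_t$ cannot have opposite signs. With (4) and (8), this gives

$$
\big(P_t-A_t(p_t)\big)^+=e_t+\big(P_{t-1}-M_{t-1}(p_t)\big)^+.\tag{11}
$$

For $t=u$, (10) follows at once. For $t>u$, (4) gives $M_{t-1}(p_t)\le K_{t-1}^g+A_{t-1}(p_{t-1})$. By induction, and since $K_{t-1}^g\ge0$,

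$$
X_{t-1}-K_{t-1}^g\le\big(P_{t-1}-A_{t-1}(p_{t-1})-K_{t-1}^g\big)^+\le\big(P_{t-1}-M_{t-1}(p_t)\big)^+.
$$

Adding $e_t$ and using (11) proves (10).

**Step 2: periods from the order on.** Let $Z_k=K^c-X_k$, and let $Z_{t+1}=Z_t+K_t^h-e_{t+1}$ for $k\le t<v$. The lemma asserts that $Z_v\ge0$. Consider the statement

$$
(*_t)\qquad\text{some }(E,p)\in\mathcal E_t\text{ has }p\le p_t\text{ and }E\le P_t+Z_t.
$$

It implies $Z_t\ge0$, because $E\ge V_t\ge P_t$. We prove by induction that $Z_t\ge0$, and that $(*_t)$ holds whenever $p_t<b_t$.

First let $t=k$. If $p_k\ge b_k$, then (10) gives $X_k\le0$, so $Z_k\ge0$. If $p_k<b_k$, then (10) gives $X_k\le P_k-A_k(p_k)$, so the pair $(K^c+A_k(p_k),p_k)$ proves $(*_k)$.

Now pass from $t$ to $t+1$. If $p_{t+1}\ge b_{t+1}$, then $e_{t+1}=0$ and $Z_{t+1}\ge Z_t\ge0$.

Suppose instead that $p_{t+1}<b_{t+1}$. Then $(*_t)$ holds. Indeed, if $p_t<b_t$, it is part of the induction hypothesis. Otherwise $b_t\le p_t\le p_{t+1}<b_{t+1}$, and it follows from Lemma 3 and $Z_t\ge0$.

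Apply (7) to the pair given by $(*_t)$, using the route's tariff for $h_t$. The new pair has price at most $p_{t+1}$. By (9), its first coordinate is at most

$$
P_t+Z_t+K_t^h+a_{t+1}(p_{t+1})=P_{t+1}+Z_t+K_t^h-e_{t+1}=P_{t+1}+Z_{t+1}.
$$

This proves $(*_{t+1})$ and completes the induction. ∎

**Theorem 1.** *For admissible costs and finite menus, the allocation*

$$
l_i=\sum_{t=1}^Ta_t^i(b_t)
$$

*defined by the prices (8) is in the core of the ELS game.*

*Proof.* By (9), $\sum_{i\in N}l_i=P_T=F(N)$.

Fix $S\subseteq N$. Every $a_t^i$ is nondecreasing, so for every $p\ge0$,

$$
a_t^S(b_t)-a_t^S(p)\le\big(a_t(b_t)-a_t(p)\big)^+.
$$

By Lemma 4, every route therefore satisfies

$$
\sum_{t\in\rho}a_t^S(b_t)\le K(\rho)+\sum_{t\in\rho}a_t^S(p_t).
$$

Summing over an optimal family of routes for $S$ in Lemma 1 gives $\sum_{i\in S}l_i\le F(S)$. ∎

**Remark 1.** With fixed demands, $l_i=\sum_tb_td_t^i$, and the prices depend only on total demand. No retailer gains by splitting or merging. With pricing, each retailer receives the profit it would earn by buying at the prices $b$. The quantities actually sold are those of the jointly optimal plan, and transfers settle the difference.

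## 4 Computing a Core Allocation

We count arithmetic operations, comparisons and evaluations of the cost functions. We first put (8) in closed form for fixed demands, and then treat menus.

For fixed demands, let $D_t=d_{1t}$, with $D_0=0$, and define

$$
U_{st}=V_s+\sum_{r=s+1}^{t-1}g_r(D_r-D_s)\qquad(0\le s<t\le T).
$$

**Lemma 5.** *For fixed demands, the following recursion yields the allocation of Theorem 1. Start with $P_T=V_T$. For $t=T,\dots,1$, set*

$$
b_t=\max_{0\le s<t}\frac{P_t-U_{st}}{D_t-D_s},\qquad P_{t-1}=P_t-b_td_t\tag{12}
$$

*if $d_t>0$, and set $b_t=0$ and $P_{t-1}=P_t$ otherwise.*

*Proof.* By (3) and (5),

$$
A_t(\pi)=\min_{s<t}\{U_{st}+\pi(D_t-D_s)\}.
$$

If $d_t>0$, all slopes are positive, and (12) is the unique solution of $A_t(\pi)=P_t$. If $d_t=0$, the value of $b_t$ affects neither the allocation nor, by (9), $P_{t-1}$. ∎

**Example 1.** Let $d=(1,1)$, $c_1(z)=10z$, $c_2(z)=4\delta(z)$, $g_1(y)=2\delta(y)$ and $h_1=0$. Then $V_1=10$ and $V_2=6$. The differences $V_t-V_{t-1}$ would charge $10$ for the first unit, although it can be served alone for $6$. Recursion (12) gives $b_2=\max\{(6-2)/2,\ 6-10\}=2$ and $b_1=4$.

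The next lemma follows the method of Aggarwal and Park [2].

**Lemma 6.** *For fixed demands, all $V_t$ and $U_{st}$ can be computed in $O(T^2)$ operations.*

*Proof.* Tabulate $H_{kv}=\sum_{t=k}^{v-1}h_t(D_v-D_t)$ in $O(T^2)$ operations. By Zangwill's theorem,

$$
V_v=\min_{k\le v}\ \min_{s<k}\ \{U_{sk}+c_k(D_v-D_s)+H_{kv}\}.
$$

Process $k=1,\dots,T$ in order. At stage $k$, the values $V_0,\dots,V_{k-1}$ are known, and the $U_{sk}$ follow from those of the previous stage in $O(T)$ operations.

View the expression in braces as a matrix with rows $v\ge k$ and columns $s<k$. For $v<v'$ and $s<s'$, concavity gives

$$
c_k(D_v-D_{s'})+c_k(D_{v'}-D_s)\le c_k(D_v-D_s)+c_k(D_{v'}-D_{s'}).
$$

So the matrix is Monge once its columns are reversed. All row minima of a Monge matrix can be found in time linear in its number of rows and columns [1]. We use these minima to update $V_k,\dots,V_T$, after which $V_k$ is final. ∎

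**Lemma 7.** *For finite menus, all $V_t$, $A_t$ and $b_t$ can be computed in $O(T^2m+m\log m)$ operations.*

*Proof.* Store a concave piecewise linear function on $[0,\infty)$ as a list of lines sorted by slope, $\psi(\pi)=\min_{(z,B)}(B+\pi z)$. All slopes below are integers in $[0,D]$. For admissible $\varphi$, (3) gives

$$
(\varphi*\psi)(\pi):=\min_{(K,p)\in\mathcal T(\varphi)}[K+\psi(\pi+p)]=\min_{(z,B)}\big(B+\varphi(z)+\pi z\big).
$$

Thus $\varphi*\psi$ takes one evaluation of $\varphi$ per line and has no more lines than $\psi$.

Deleting redundant lines takes linear time. So does adding two functions, by merging their breakpoints, and the sum has at most as many lines as the two lists together. The functions $a_t$ have at most $m$ lines in total and are built by sorting in $O(m\log m)$ operations.

By (4), $M_t=\min\{V_t,\ g_t*A_t\}$. Hence each $A_t$ has $O(m+T)=O(m)$ lines, and it is obtained from $A_{t-1}$ and $V_{t-1}$ in $O(m)$ operations.

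To find $V_v$, set $G_v=0$ and $G_k=h_k*(a_{k+1}+G_{k+1})$ for $k=v-1,\dots,1$. Unrolling (6) and (7) in Lemma 2(a) gives

$$
V_v=\min_{k\le v}\big(c_k*(A_k+G_k)\big)(0).
$$

This takes $O(Tm)$ operations for each $v$. Finally, each step of (8) is a scan of $O(m)$ lines. ∎

We can now state the main result.

**Theorem 2.** *Consider the ELS game with nondecreasing concave ordering, holding and backlogging costs that vanish at zero and are common to all retailers. Its core is non-empty, and a core allocation can be computed in*

*(a) $O(T^2+nT)$ operations for fixed demands;*

*(b) $O(T^2m+m\log m)$ operations for explicitly listed menus of total size $m$.*

*If revenues and cost values are rationals of polynomial length, then so are all intermediate numbers.*

*Proof.* Theorem 1 gives non-emptiness. Lemmas 5 and 6 give (a), with $O(nT)$ operations to add up demands and payments. Lemma 7 gives (b), with $O(m)$ operations to evaluate the allocation.

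All values $V_t$, $U_{st}$ and $H_{kv}$, and all intercepts, are signed sums of polynomially many revenues and cost values. Each $b_t$ is $0$, $\Lambda$, or of the form $(P_t-B)/z$ with an intercept $B$ and an integer $1\le z\le D$. By (9), each backward step therefore multiplies a common denominator by at most $D$. The prices lie in $[0,\Lambda]$, so all lengths stay polynomial. ∎

In the model of [4], the prices have a geometric description. Suppose that $g_t(y)=\gamma_ty$, and put

$$
\Gamma_t=\sum_{r<t}\gamma_r,\qquad Y_t=\sum_{r\le t}\Gamma_rd_r.
$$

Let $W$ be the lower convex envelope of the points $(D_s,V_s+Y_s)$, $0\le s\le T$.

**Corollary 1.** *For fixed demands and linear backlogging costs, $b_t+\Gamma_t$ is the slope of $W$ on $[D_{t-1},D_t]$ whenever $d_t>0$. The prices thus follow from $V_1,\dots,V_T$ in $O(T)$ operations. If also the holding costs are linear and the ordering costs have setup form, a core allocation takes $O(T\log T+nT)$ operations.*

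*Proof.* Here $U_{st}=V_s+Y_s-Y_t+\Gamma_t(D_t-D_s)$, so (12) reads

$$
b_t+\Gamma_t=\max_{s<t}\frac{(P_t+Y_t)-(V_s+Y_s)}{D_t-D_s}.
$$

We show by backward induction that $P_t+Y_t=W(D_t)$. This holds for $t=T$, since $V_s\ge V_T$ whenever $D_s=D_T$. A period with $d_t=0$ changes nothing.

Let $d_t>0$. All the points lie on or above the line that supports $W$ on $[D_{t-1},D_t]$, and some point with $s<t$ lies on it. So the maximum above is the slope of this line, and $P_{t-1}+Y_{t-1}=W(D_{t-1})$.

The points are sorted, so $W$ takes $O(T)$ operations. For setup and linear costs, the forward algorithm of Federgruen and Tzur [6] computes $V_1,\dots,V_T$ in $O(T\log T)$ operations. ∎

## 5 Stability over Time

A coalition may also leave in the middle of the horizon. Following Toriello and Uhan [15], we look for payments that deter this at every date. Demands are fixed in this section.

Fix an optimal family of blocks for $N$. In a block $(u,k,v)$, retailer $i$ ends period $t$ with position

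$$
J_t^i=-d_{ut}^i\quad(u\le t<k),\qquad J_t^i=d_{t+1,v}^i\quad(k\le t\le v),
$$

and $J_0^i=0$. Let $F_r(S)$ be the least cost for $S$ over periods $r,\dots,T$, starting from the position $J_{r-1}^S=\sum_{i\in S}J_{r-1}^i$.

Payments $\chi_t^i\in\mathbb R$ are in the *strong sequential core* if $\sum_i\chi_t^i$ equals the cost of the plan in each period $t$, and

$$
\sum_{i\in S}\sum_{t\ge r}\chi_t^i\le F_r(S)\qquad\text{for all }S\text{ and }r.
$$

Negative payments are allowed.

**Theorem 3.** *For fixed demands and admissible costs, payments in the strong sequential core can be computed in $O(T^3+nT^2)$ operations.*

*Proof.* We find a core allocation $L_r$ of each game $(N,F_r)$. If all $J_{r-1}^i\le0$, add each retailer's backlog to its demand in period $r$ and apply Theorem 2.

Otherwise $k<r\le v$ for some block $(u,k,v)$. In any plan of $S$, the position at the end of a period $t\in[r,v]$ is $J_t^S+y_t$, where $y_t\ge0$ is the amount ordered in periods $r,\dots,t$. The function

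$$
\tilde h_t(y)=h_t(J_t^N+y)-h_t(J_t^N)
$$

is admissible. By concavity, with $0/0=0$,

$$
h_t(J_t^S+y)\ge h_t(J_t^S)+\tilde h_t(y)\ge\frac{J_t^S}{J_t^N}h_t(J_t^N)+\tilde h_t(y),
$$

and equality holds for $S=N$.

Let $\tilde F$ be the ELS game on periods $r,\dots,T$ in which periods $r,\dots,v$ have zero demand and holding costs $\tilde h_t$. It has the same feasible order sequences as $F_r$. Therefore

$$
F_r(S)\ge\tilde F(S)+\sum_{i\in S}\sum_{t=r}^v\frac{J_t^i}{J_t^N}h_t(J_t^N),
$$

with equality for $S=N$. Adding these proportional shares to a core allocation of $\tilde F$ gives $L_r$.

Set $L_{T+1}=0$ and $\chi_t=L_t-L_{t+1}$. The payments from period $r$ on sum to $L_r$, which gives the required inequalities. Since the plan is optimal, $F_r(N)$ is its remaining cost at date $r$, so the payments of each period equal that period's cost. The procedure applies Theorem 2(a) $T$ times. ∎

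## 6 Limits of the Result

We first show that the class of admissible functions cannot be enlarged.

**Theorem 4.** *Let $\varphi:\mathbb Z_+\to\mathbb R_+$ be nondecreasing and not concave, with $\varphi(0)=0$. Choose any of the three roles: ordering, holding or backlogging. There is a game with fixed demands, three retailers and at most three periods whose core is empty, in which $\varphi$ appears once, in that role, and every other cost has setup form.*

*Proof.* Choose $y\ge1$ with

$$
\alpha:=\varphi(y)-\varphi(y-1)<\beta:=\varphi(y+1)-\varphi(y).
$$

Call the linear cost with slope $\varphi(y+1)$ *prohibitive*.

For the ordering role, take $T=2$, $c_1=\varphi$, $c_2=(\alpha+\beta)\delta$, free holding and prohibitive backlogging. The demands are $d^1=(y-1,0)$ and $d^2=d^3=(0,1)$. Then

$$
F(\{1,2\})\le\varphi(y),\qquad F(\{1,3\})\le\varphi(y),\qquad F(\{2,3\})\le\alpha+\beta.
$$

A plan for $N$ either pays a prohibitive cost, or orders all $y+1$ units in period 1, or pays at least $\varphi(y-1)+\alpha+\beta$. In each case it costs at least $\varphi(y+1)$. Adding the core inequalities of the three pairs would give $2\varphi(y+1)\le2\varphi(y)+\alpha+\beta$. This says $\beta\le\alpha$, a contradiction.

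For the holding role, put a new period in front, with no demand, free ordering and holding cost $\varphi$. Make ordering in the next period prohibitive, and keep all backlogging prohibitive. The stock carried out of the new period now plays the part of the first order, and the same argument applies.

Reversing time exchanges holding and backlogging, which gives the third role. ∎

Chen and Zhang [4] asked whether their allocations can be chosen to be population monotonic. In general no such scheme exists. The argument is the familiar one for glove games (see [14]).

**Proposition 1.** *There is an ELS game with fixed demands, four retailers, stationary setup costs and stationary linear holding and backlogging costs that has no population monotonic allocation scheme.*

*Proof.* Take $T=4$, $c_t=2\delta$, $h_t(y)=y$ and $g_t(y)=2y$. Retailer $i$ needs one unit, in period $i$. Two consecutive retailers cost $3$, and three consecutive retailers cost $5$.

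Hence $l_3^{\{1,2,3\}}\ge2$ and $l_2^{\{2,3,4\}}\ge2$. Monotonicity would make retailers 2 and 3 pay at least $2$ each in the coalition $\{2,3\}$, whose cost is $3$. ∎

They also asked for the complexity of testing membership in the core.

**Theorem 5.** *For ELS games with fixed demands, stationary setup costs and stationary linear holding and backlogging costs, deciding whether a given allocation is in the core is strongly coNP-complete.*

The proof is in the appendix.

## 7 Conclusion

For ELS games with common nondecreasing concave costs, a backward recursion on the optimal values of the truncated problems gives a core allocation. It takes quadratic time for fixed demands and polynomial time for finite pricing menus, and concavity cannot be weakened.

Some questions remain. We have not treated retailer-specific holding costs, or prices that affect demand in several periods at once. Theorem 3 does not guarantee nonnegative payments. The complexity of the nucleolus and of the Shapley value is also not settled here.

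## References

[1] Aggarwal, A., Klawe, M., Moran, S., Shor, P. and Wilber, R. (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2, 195–208.

[2] Aggarwal, A. and Park, J.K. (1993). Improved algorithms for economic lot size problems. *Operations Research*, 41, 549–571.

[3] Chen, X. (2009). Inventory centralization games with price-dependent demand and quantity discount. *Operations Research*, 57, 1394–1406.

[4] Chen, X. and Zhang, J. (2016). Duality approaches to economic lot-sizing games. *Production and Operations Management*, 25, 1203–1215. Numbering and open questions refer to the version of May 2007.

[5] Economic lot-sizing game with price-dependent demand (2016). Listed as accepted by the *European Journal of Operational Research* in the research portal of The Hong Kong Polytechnic University.

[6] Federgruen, A. and Tzur, M. (1993). The dynamic lot-sizing model with backlogging: a simple $O(n\log n)$ algorithm and minimal forecast horizon procedure. *Naval Research Logistics*, 40, 459–478.

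[7] Garey, M.R., Johnson, D.S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 237–267.

[8] Goemans, M.X. (1994). Arborescence polytopes for series-parallel graphs. *Discrete Applied Mathematics*, 51, 277–289.

[9] Gopaladesikan, M., Uhan, N.A. and Zou, J. (2012). A primal-dual algorithm for computing a cost allocation in the core of economic lot-sizing games. *Operations Research Letters*, 40, 453–458.

[10] Guardiola, L.A., Meca, A. and Puerto, J. (2021). Cooperation in lot-sizing problems with heterogeneous costs: the effect of consolidated periods. arXiv:2103.09086.

[11] Kolen, A. (1983). Solving covering problems and the uncapacitated plant location problem on trees. *European Journal of Operational Research*, 12, 266–278.

[12] Mas-Colell, A. (1980). Remarks on the game-theoretic analysis of a simple distribution of surplus problem. *International Journal of Game Theory*, 9, 125–140.

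[13] Moulin, H. (1987). A core selection for regulating a single-output monopoly. *RAND Journal of Economics*, 18, 397–407.

[14] Sprumont, Y. (1990). Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 2, 378–394.

[15] Toriello, A. and Uhan, N.A. (2014). Dynamic cost allocation for economic lot sizing games. *Operations Research Letters*, 42, 82–84.

[16] van den Heuvel, W., Borm, P. and Hamers, H. (2007). Economic lot-sizing games. *European Journal of Operational Research*, 176, 1117–1130.

[17] Xu, D. and Yang, R. (2009). A cost-sharing method for an economic lot-sizing game. *Operations Research Letters*, 37, 107–110.

[18] Zangwill, W.I. (1969). A backlogging model and a multi-echelon model of a dynamic economic lot size production system: a network approach. *Management Science*, 15, 506–527.

## Appendix

### Proof of Theorem 5

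Each $F(S)$ is computable in polynomial time, so the problem is in coNP.

For hardness, take a simple graph with $\nu$ vertices and $\mu\ge1$ edges, and an integer $0\le\theta\le\mu$. Deciding whether some cut has more than $\theta$ edges is NP-complete [7].

Put $\lambda=2\mu$ and give each vertex three consecutive periods. The costs are $c_t=3\lambda\delta$, $h_t(y)=y$ and $g_t(y)=3\lambda y$. Backlogging is then never needed, and each demand is served by the latest order at or before its period. A period with demand at least $3\lambda$ may be assumed to have an order, since adding one saves at least its setup cost.

There are three kinds of retailers.

- The *large* retailer has demand $3\lambda$ in every period. It is allocated $\lambda\nu+\theta-2\mu$.
- The *base* retailer has demands $(3\lambda,2\lambda,2\lambda)$ in every triple. It is allocated $8\lambda\nu-\theta$.
- Each edge $\{x,w\}$ gives two *small* retailers, $(x,w)$ and $(w,x)$. Retailer $(x,w)$ needs one unit in the second period of $x$ and one in the third period of $w$. Each small retailer is allocated $1$.

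The allocation $l$ is nonnegative and sums to $9\lambda\nu$.

A coalition containing the large retailer orders in every period and has cost $9\lambda\nu$. So $l$ distributes $F(N)$ exactly, and no such coalition violates its core inequality. A non-empty coalition of small retailers is allocated at most $2\mu$ and has cost at least $3\lambda$, so it does not violate its inequality either.

It remains to consider a coalition $S$ made up of the base retailer and a set $S'$ of small retailers. It orders in the first period of every triple, so the triples are independent. Within a triple, the setups and the base retailer's holding cost add up as follows:

| Ordering periods | $\{1\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| Cost | $9\lambda$ | $8\lambda$ | $8\lambda$ | $9\lambda$ |

Under $\{1,2\}$ or $\{1,3\}$, the small retailers add at most $\mu<\lambda$ to the cost of the triple. So one of these two patterns is optimal in every triple.

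Let $X$ be the set of vertices that use $\{1,2\}$. Retailer $(x,w)$ then causes holding cost $\mathbf 1[x\notin X]+\mathbf 1[w\in X]$. Consequently,

$$
\sum_{i\in S}l_i-F(S)=-\theta+\max_X\sum_{(x,w)\in S'}\big(1-\mathbf 1[x\notin X]-\mathbf 1[w\in X]\big).
$$

A summand equals $1$ if $x\in X$ and $w\notin X$, and is at most $0$ otherwise. The maximum of the right side over $S'$ is therefore the size of a maximum cut minus $\theta$.

Thus $l$ is in the core exactly when no cut has more than $\theta$ edges. All numbers in the construction are polynomially bounded, which proves the theorem. ∎
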